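# Learning Structure of Power-Law Ising Networks with Chosen Node Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact recovery of the graph of an Ising model on $p$ nodes when the learner may add node potentials of its choice before each sample, using the earlier samples as feedback. Edge potentials are unknown, have arbitrary signs, and have magnitudes within a constant factor of a known value $\theta$. Let $N(d,\theta)=\theta^{-2}+d/\theta+d^{3/2}$. For a random graph with any prescribed degrees between $1$ and $p^{1/3}/\log p$, and intrinsic node potentials of size at most $\theta p^2$, we show that the optimal number of samples is $N(\tilde d,\theta)$ up to factors polylogarithmic in $p$. Here $\tilde d$ is the ratio of the second moment of the degrees to the first. For fixed $\theta$, a power law with exponent $\alpha$ and maximum degree $\Delta$, this gives $\Delta^{3/2}$ for $\alpha\le2$, $\Delta^{3(3-\alpha)/2}$ for $2<\alpha<3$, and polylogarithmically many samples for $\alpha\ge3$. The algorithm is efficient and applies to every graph, with a known bound on the degeneracy in place of $\tilde d$. The converse holds for every adaptive strategy.**

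***Index Terms*—Markov network, power-law graph, Ising model, feedback, active learning**

## I. Introduction

A Markov network describes the dependencies among random variables by a graph, and graphical model selection asks for this graph given samples. Many social and biological networks have power-law degrees, so that a sparse graph contains hubs of very high degree. Hubs are an obstacle to learning. Their neighbors can hold them almost fixed, and an edge between two variables that never fluctuate leaves no trace in the data.

Das, Netrapalli, Sanghavi and Vishwanath [1] treat this problem as channel coding, with the graph as the message and the samples as the channel output. Counting graphs gives a converse of order $\bar d\log p$, where $\bar d$ is the average degree, and suggests a transition at the exponent $\alpha=2$. Their algorithm is analyzed for ferromagnets with $\tanh\theta_{\max}=O(\tilde d^{-2})$, under further restrictions on the degrees. This leaves a basic question: how much can one sample be made to reveal about a power-law graph, and how does the answer depend on the exponent?

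In this paper we give the channel an input. Before each sample, the learner adds node potentials, which may depend on everything seen so far. This is an idealized model of perturbation experiments. We determine the resulting sample complexity at every temperature, up to logarithmic factors. The answer is governed by $\tilde d$ rather than by the average or maximum degree, and at fixed temperature it grows as the power $3/2$ of $\tilde d$.

**Related Work:** With passive samples, fixed edge potentials and maximum degree $d$, the worst-case sample complexity is $e^{\Theta(d)}\log p$. The lower bound is in [3], and efficient algorithms are in [4]–[6]. Two hubs with many common neighbors already force exponentially many samples [7]. Better guarantees hold under assumptions such as correlation decay or high temperature [8], [9]. Power-law graphs are studied in [1], [2].

The closest work on our observation model is that of Jiang, Sivak and Thomson [10], who select perturbing fields by means of the Fisher information. We know of no earlier matching bounds for this model. In [11], [12], active learning means choosing which variables to observe, and the distribution is unchanged.

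Several of our ingredients have precedents. Random dithers and adaptive thresholds are used in one-bit compressed sensing [13], [14]. Strong random fields are known to produce correlation decay (see [15]), and our contraction estimate is an averaged form of Dobrushin's argument. Removing low-degree nodes in parallel is a standard device [16], and [17] learns edges at hubs from their other endpoints. Our converse uses stability to limit the number of easily flipped spins, in the spirit of Efros and Shklovskii [18].

**Main Results:** Write

$$N(d,\theta)=\theta^{-2}+d/\theta+d^{3/2}.$$

Under the assumptions of Sections II and III, we prove the following.

1. For maximum degree $d$ and bounded intrinsic node potentials, $O(N(d,\theta)\log p)$ samples suffice without feedback. For $d$ between a large constant and $p^{1/3}/\log p$, no adaptive strategy improves on this by more than $O(\log^2d)$.
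2. With feedback, $O(N(\kappa,\theta)\log^3p)$ samples suffice for every graph of degeneracy at most $\kappa$, whatever its maximum degree. Without feedback this fails even for forests.
3. For a uniformly random graph with prescribed degrees between $1$ and $p^{1/3}/\log p$, the sample complexity is $N(\tilde d,\theta)$ up to polylogarithmic factors.

## II. Preliminaries

Let $G=(V,E)$ be a simple graph on $p$ nodes, with $p$ sufficiently large. It has *degeneracy* at most $\kappa$ if its nodes can be ordered so that each has at most $\kappa$ later neighbors. In every subgraph of such a graph, at least half of the nodes have degree at most $4\kappa$. We take $\kappa\ge1$. Logarithms are natural unless indicated.

**Ising Model:** For an input $h\in\mathbb R^p$, a sample $x\in\{-1,1\}^p$ has p.m.f.

$$f_h(x)\propto\exp\Big(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j+\sum_{i\in V}(b_i+h_i)x_i\Big).$$

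The edge potentials $\theta_{ij}$ and the intrinsic node potentials $b_i$ are unknown. We assume

$$\theta\le|\theta_{ij}|\le M\theta\qquad(\{i,j\}\in E),$$

and put $\theta_{ij}=0$ on non-edges. The learner knows $\theta>0$, which may depend on $p$, and the constant $M\ge1$. The letters $c,C$ denote positive constants that depend at most on $M$, unless stated otherwise.

### A. Learning Algorithm and Error Criterion

At each time $t=1,\dots,n$, the algorithm chooses an input $h^{(t)}$ and receives a fresh sample from $f_{h^{(t)}}$. It then outputs $\hat G$, and it succeeds if $\hat G=G$. It may be randomized. It uses *feedback* if its inputs depend on earlier samples.

We allow $h_i=\pm\infty$, which *clamps* node $i$ to $\pm1$. Other nodes are *free*. Replacing clamps by large finite inputs changes the success probability by an arbitrarily small amount.

We use two classical facts.

- **(F1)** Summing a positive log-supermodular function on a Boolean cube over some coordinates gives a log-supermodular function. This follows from the four functions theorem [19].
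- **(F2)** If $|a_1|,\dots,|a_s|\ge a>0$ and the $\varepsilon_i$ are independent uniform signs, then $\sum_i\varepsilon_ia_i$ lies in a given interval of length $\ell$ with probability at most $C(1+\ell/a)/\sqrt s$ [20].

## III. Configuration Model

Fix a graphical degree sequence $\mathbf d=(d_1,\dots,d_p)$ with maximum $\Delta$, satisfying

$$1\le d_i\le\Delta\le p^{1/3}/\log p.\tag{A}$$

Put $2m=\sum_id_i$ and $\tilde d=\sum_id_i^2/(2m)$. Let $\mathcal G(\mathbf d)$ be the set of simple graphs with these degrees.

The configuration model gives node $i$ a set of $d_i$ half-edges and matches all half-edges uniformly. Conditioned on being simple, the result is uniform on $\mathcal G(\mathbf d)$. McKay [21] shows that, when $\Delta^2=o(m)$, the probability of being simple is $q_s=\exp(-\lambda_0-\lambda_0^2+O(\Delta^4/m))$, where $\lambda_0=(\tilde d-1)/2$. Under (A) this gives

$$q_s\ge e^{-C\tilde d\Delta}.\tag{1}$$

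**Lemma III.1.** *Under (A), a uniform graph from $\mathcal G(\mathbf d)$ has degeneracy at most $C(\tilde d+\log p)$ with probability at least $1-1/p$.*

*Proof.* Condition on the presence of some edges at $v$, and consider a further pair $uv$. In a graph containing $uv$, choose an oriented edge $xy$ with $x$ neither equal nor adjacent to $v$, and $y$ neither equal nor adjacent to $u$. Replace $uv,xy$ by $vx,uy$. There are at least $2m-4\Delta^2\ge m$ choices, the conditioned edges are preserved, and each resulting graph arises in at most $d_ud_v$ ways. So $uv$ has conditional probability at most $d_ud_v/m$.

Order the nodes by increasing degree. The sum of these bounds over the nodes $u$ after $v$ is at most $\sum_ud_u^2/m=2\tilde d$. Hence $v$ has at least $s$ later neighbors with probability at most $(2\tilde d)^s/s!$. A union bound completes the proof. ∎

For the converse we need a dense, unpredictable part of the graph. Let $K\subseteq V$ have $k$ nodes, let $d>0$, and put $\delta_0=30/\sqrt d$. Write $r_v$ for the degree of $v$ in $G[K]$, $m_K$ for the number of edges of $G[K]$, and $e_G(A,B)$ for the number of edges between $A$ and $B$.

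A family $\mathcal R\subseteq\mathcal G(\mathbf d)$ is *$(K,d)$-rich* if its members differ only in edges inside $K$, and the following hold.

- **(R1)** Every member has $e_G(A,B)\ge dD^2/(40k)$ for all disjoint $A,B\subseteq K$ with $|A|=|B|=D\ge\delta_0k$.
- **(R2)** Every member has $\sum_{v\in S}r_v\le24d(|S|+\delta_0k)$ for all $S\subseteq K$.
- **(R3)** $\log|\mathcal R|\ge c_1dk\log k$.

Here $c_1$ is a small absolute constant, and $d_0$ below is a large one. The numbers $r_v$ are the same for all members of $\mathcal R$.

**Lemma III.2.** *Suppose the nodes of $K$ have degrees in $[\Delta'/2,\Delta']$, and $k\Delta'\le m/2$. Put $d=k\Delta'^2/(2m)$. If $d_0\le d\le\sqrt k$ and $q_s\ge e^{-k}$, then disjoint $(K,d)$-rich families cover at least $9/10$ of $\mathcal G(\mathbf d)$.*

*Proof.* We work in the configuration model. Note that $k\ge d_0^2$ is large.

For (R1), match an unmatched half-edge of $A$ in each of $\lfloor D\Delta'/4\rfloor$ steps. At each step at least $D\Delta'/4$ half-edges of $B$ remain, so the partner lies in $B$ with probability at least $D\Delta'/(8m)$. Thus $e_G(A,B)$ dominates a binomial variable of mean at least $dD^2/(20k)\ge45k$. It falls below half this mean with probability at most $e^{-5k}$. There are at most $3^k$ pairs $(A,B)$.

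For (R2), match the half-edges of $S$ in turn. Each partner lies in $K$ with probability at most $k\Delta'/m$. The number of edges inside $K$ that meet $S$ is therefore dominated by a binomial variable of mean at most $2d|S|$. It exceeds $s=12d(|S|+\delta_0k)$ with probability at most $2^{-s}\le2^{-360k}$. There are $2^k$ sets $S$. So (R1) or (R2) fails with probability at most $2e^{-3k}$.

Call a simple graph *good* if it satisfies both properties. By (R1), a good graph has $m_K\ge dk/200$. By (R2), its nodes with $r_v>48d$ number at most $\delta_0k$, and their $r_v$ sum to at most $48d\delta_0k$.

Condition on all matched pairs that involve a node outside $K$. The remaining half-edges are matched uniformly. Any particular good graph therefore has conditional probability at most

$$\frac{\prod_vr_v!}{(2m_K-1)!!}\le(48d)^{2m_K}k^{48d\delta_0k}\Big(\frac e{m_K}\Big)^{m_K}\le\Big(\frac{Cd}k\Big)^{m_K}k^{48d\delta_0k}\le e^{-2c_1dk\log k}.$$

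The last step uses $d\le\sqrt k$ and the smallness of $\delta_0$.

Group the good graphs by their edges not inside $K$. The conditioning determines the group. So the groups violating (R3) have total probability at most $e^{-c_1dk\log k}\le e^{-3k}$. Dividing all exceptional probabilities by $q_s$ proves the lemma. ∎

### A. Power-Law Graphs

As in [1], suppose the number of nodes of degree $j$ is proportional to $j^{-\alpha}$ for $d_{\min}\le j\le\Delta$. We take $\alpha>1$ and $d_{\min}$ fixed, and $\Delta\to\infty$. Summing the two moments gives

$$\tilde d\asymp\begin{cases}\Delta,&1<\alpha<2,\\ \Delta/\log\Delta,&\alpha=2,\\ \Delta^{3-\alpha},&2<\alpha<3,\\ \log\Delta,&\alpha=3,\\ 1,&\alpha>3.\end{cases}\tag{2}$$

## IV. Learning Algorithm: Analysis and Design

### A. Lower Bounds on Sample Complexity (Converse)

In this subsection every edge has potential $+\theta$ and $b=0$. The learner knows these facts and the degree sequence.

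**Theorem IV.1.** *Assume (A). Suppose an algorithm, with or without feedback, recovers a uniform graph from $\mathcal G(\mathbf d)$ with probability at least $2/3$. Then*

$$n\ge c\,N(\tilde d,\theta)/\log^{5/2}p.$$

*If all degrees equal $d\ge5d_0$, then*

$$n\ge c\,N(d,\theta)\,\frac{\log p}{\log^2d}.$$

The proof compares each sample with the learner's best prediction of it. In a dense ferromagnet, a sample that is far from the prediction forces a large change in the posterior mean of the adjacency matrix. The posterior mean is a bounded martingale, so this cannot happen often. Most samples are therefore close to their predictions and carry little information.

**Lemma IV.2.** *Let $G$ be uniform on a $(K,d)$-rich family, with $d_0\le d\le\sqrt k$. Recovering $G$ with probability at least $1/2$ requires $n\ge cN(d,\theta)\log k/\log^2d$.*

*Proof.* We may assume all inputs are finite. Let $A$ be the indicator vector of the edges of $G[K]$, indexed by pairs in $K$. For $x\subseteq K$, let $T(x)$ indicate the pairs contained in $x$. Let $X_t\subseteq K$ be the set of nodes with spin $+1$ in sample $t$. Let $\mathcal F_t$ contain the learner's randomness and the first $t$ samples.

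For the configuration with plus set $x$, the sum of $x_ix_j$ over the edges inside $K$ is $m_K-2\sum_{v\in x}r_v+4\langle A,T(x)\rangle$. Summing out the spins outside $K$, we find that, given $G$ and $\mathcal F_{t-1}$, the law of $X_t$ is

$$\mu_G(x)\propto e^{\mathcal E(x)},\qquad\mathcal E(x)=F_t(x)+4\theta\langle A,T(x)\rangle.$$

The function $F_t$ is $\mathcal F_{t-1}$-measurable, and it is supermodular by (F1). Given $X_t$ and $\mathcal F_{t-1}$, the other spins of the sample are independent of $G$. Fano's inequality and (R3) give

$$I:=I(G;\mathcal F_n)=\sum_tI(G;X_t\mid\mathcal F_{t-1})\ge c\,dk\log k.\tag{3}$$

Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and $|X_t|$. Put

$$A_t^-=\mathbb E[A\mid\mathcal H_t],\qquad A_t=\mathbb E[A\mid\mathcal F_t].$$

Let $Y_t$ maximize $F_t(y)+4\theta\langle A_t^-,T(y)\rangle$ over sets $y$ of size $|X_t|$, with ties broken by a fixed rule. Thus $Y_t$ is $\mathcal H_t$-measurable. Define

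$$D_t=|X_t\setminus Y_t|,\qquad g_t=\mathbb E\langle A-A_t^-,\,T(X_t)-T(Y_t)\rangle,\qquad H_t=H(X_t\mid\mathcal F_{t-1}).$$

Let $\bar g$ and $\bar H$ be the averages over $t$, and put

$$\nu=\frac n{\log k},\qquad\delta=\delta_0+\frac1{nk}\sum_t\mathbb ED_t.$$

*Step 1: the posterior mean moves slowly.* For nonnegative vectors, let $Q(a,a')=\sum_e(\sqrt{a_e}-\sqrt{a'_e})^2$. We have $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Apply this along any martingale of conditional means of $A$, and telescope the expectation of $\sum_ea_e\log a_e$. The expected sum of $Q$ over all steps is at most

$$-\sum_e\mathbb EA_e\log\mathbb EA_e\le2m_K\log k.\tag{4}$$

By (R2), $m_K\le24dk$.

In the definition of $g_t$ we may replace $A$ by $A_t$. The vector $T(X_t)-T(Y_t)$ has entries in $\{-1,0,1\}$ and is supported on pairs meeting $X_t\triangle Y_t$. By (R2), each of $A_t$ and $A_t^-$ has mass at most $24d(2D_t+\delta_0k)$ on these pairs. Cauchy–Schwarz gives

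$$g_t\le C\,\mathbb E\sqrt{d(D_t+\delta_0k)\,Q(A_t,A_t^-)}.$$

A second application, together with (4), gives

$$\bar g\le Cdk\sqrt{\delta/\nu}.\tag{5}$$

*Step 2: predictable samples have low entropy.* Given $\mathcal F_{t-1}$, the set $X_t$ is determined by $|X_t|$ and $X_t\triangle Y_t$. A random subset of $K$ with expected size $uk$ has entropy at most $ku\log(e/u)$. This bound is increasing and concave on $[0,1]$. Since $\log(k+1)\le Ck\delta_0$, we obtain

$$\bar H\le Ck\delta\log d.\tag{6}$$

*Step 3: samples are predictable.* Drop the index $t$. Supermodularity of $F$, and a count of the edges, give

$$4\theta\,e_G(X\setminus Y,Y\setminus X)\le[\mathcal E(X\cup Y)-\mathcal E(X)]+[\mathcal E(X\cap Y)-\mathcal E(X)]+[\mathcal E(X)-\mathcal E(Y)].$$

Each of the first two brackets is at most $-\log\mu_G(X)$, whose expectation is $H(X_t\mid G,\mathcal F_{t-1})\le H_t$. By the choice of $Y$, the third bracket is at most $4\theta\langle A-A_t^-,T(X)-T(Y)\rangle$.

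By (R1), the edge count on the left is at least $\frac d{40k}(D_t^2-\delta_0^2k^2)$. Averaging and using Jensen's inequality, we get

$$\frac{dk}{40}\,\delta(\delta-2\delta_0)\le\bar g+\frac{\bar H}{2\theta}.$$

Substituting (5) and (6) yields

$$\delta\le C\Big(d^{-1/2}+\nu^{-1/3}+\frac{\log d}{\theta d}\Big).\tag{7}$$

*Step 4: three bounds on the information.* First, $I\le n\bar H$. With (3) and (6), this gives

$$\nu\delta\ge cd/\log d.\tag{8}$$

Second, condition on $\mathcal H_t$, and let $G'$ be an independent draw from the posterior, with edge vector $A'$. Write $\pi_G$ for $\mu_G$ conditioned on the observed size. By convexity, $I(G;X_t\mid\mathcal H_t)\le\mathbb E\,\mathrm{KL}(\pi_G\|\pi_{G'})$. Symmetrizing in $G,G'$ cancels the normalizing constants, so the right side equals

$$2\theta\,\mathbb E\langle A-A',\,\mathbb E_{\pi_G}T-\mathbb E_{\pi_{G'}}T\rangle=4\theta\,\mathbb E\langle A-A_t^-,T(X_t)\rangle=4\theta g_t.$$

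The last equality holds because $Y_t$ is $\mathcal H_t$-measurable. Hence $I\le n\log(k+1)+4\theta n\bar g$. By (3) and (5),

$$\nu\ge cdk/\log k\quad\text{or}\quad\nu\delta\ge c\theta^{-2}.\tag{9}$$

Third, repeat this argument conditioning only on $\mathcal F_{t-1}$. It gives

$$I(G;X_t\mid\mathcal F_{t-1})\le4\theta\,\mathbb E\|A_t-A_{t-1}\|_1\le8\theta\,\mathbb E\sqrt{m_KQ(A_t,A_{t-1})}.$$

By (4),

$$I\le C\theta\,m_K\sqrt{n\log k}.\tag{10}$$

This inequality does not use (R1)–(R3). With (3), it gives $\nu\ge c\theta^{-2}$.

*Step 5: the three temperature ranges.*

- If $\theta\le1/d$, then $N(d,\theta)\le3\theta^{-2}$, and the last bound suffices.
- If $1/d<\theta<d^{-1/2}$, then $N(d,\theta)\le3d/\theta$. The first alternative in (9) gives $\nu\ge cd^2\ge cd/\theta$. The second, with (7), gives $\nu\ge c\theta^{-3}\ge cd/\theta$ or $\nu\ge cd/(\theta\log d)$.
- If $\theta\ge d^{-1/2}$, then $N(d,\theta)\le3d^{3/2}$. By (7) and (8), either $\nu^{2/3}\ge cd/\log d$ or $\nu\ge cd^{3/2}/\log^2d$.

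In every case $\nu\ge cN(d,\theta)/\log^2d$. ∎

*Proof of Theorem IV.1.* Whenever Lemma III.2 applies, the algorithm succeeds with probability at least $1/2$ on some rich family, and we can use Lemma IV.2.

In the regular case, let $K$ be any $\lfloor p/4\rfloor$ nodes and let $\Delta'=d$. The density parameter in Lemma III.2 lies in $[d/5,d/4]$, and (1) gives $q_s\ge e^{-k}$. This proves the second claim.

For a general sequence, divide the degrees into dyadic intervals. Some interval $(\Delta'/2,\Delta']$, with $\Delta'\le2\Delta$, contains the degrees of $k_0$ nodes, where

$$k_0\Delta'^2/(2m)\ge c\tilde d/\log p.$$

By (A), $k_0\ge c\tilde d\Delta\log^2p$ and $k_0\ge cp^{1/3}$. Let $K$ consist of $k=\lfloor k_0/8\rfloor$ of these nodes. Then $k\Delta'\le m/2$, and $q_s\ge e^{-k}$ by (1). The parameter $d=k\Delta'^2/(2m)$ satisfies

$$c\tilde d/\log p\le d\le\Delta/2,\qquad k\ge pd/(4\Delta^2)\ge d^2.$$

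If $d\ge d_0$, Lemma IV.2 gives $n\ge cN(d,\theta)/\log p\ge cN(\tilde d,\theta)/\log^{5/2}p$.

If $d<d_0$, then $\tilde d\le C\log p$, so $N(\tilde d,\theta)\le C(1+\theta^{-2})\log^{3/2}p$. We have $|\mathcal G(\mathbf d)|=q_s(2m-1)!!/\prod_id_i!$, and therefore

$$\log|\mathcal G(\mathbf d)|\ge m\log\frac m{e\Delta^2}-C\Delta^2\ge cm\log p.$$

Fano's inequality and (10), with $K=V$, give $n\ge c\theta^{-2}\log p$. Since also $n\ge1$, the claim follows. ∎

### B. Learning Algorithm for Ising Model (Achievability)

Clamping all nodes outside an independent set makes each free node a noisy one-bit measurement of its edge potentials. A random choice leaves only about a $1/d$ fraction of the nodes free, which leads to order $d^2\log p$ samples at fixed $\theta$. To match the converse we leave a $d^{-1/2}$ fraction free. The free nodes then interact, and we control this interaction with random inputs.

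**Cavity Fields:** Let $R$ be the set of free nodes, and give every other node $u$ a fixed value $s_u$. For the analysis we allow $s_u\in[-1,1]$. For $v\in R$,

$$\langle x_v\rangle=\tanh(h_v+\Lambda_v),\qquad\Lambda_v=b_v+\sum_{u\notin R}\theta_{vu}s_u+\frac12\sum_{w\in R\setminus\{v\}}\theta_{vw}\int_{-1}^1\langle x_w\rangle_{x_v=t}\,dt.\tag{11}$$

Here $\langle\cdot\rangle_{x_v=t}$ is expectation with $v$ fixed at $t$. To see (11), let $Z(t)$ be the partition function of the other free nodes, and write $\frac12\log(Z(1)/Z(-1))$ as the integral of $\frac12(\log Z)'$. The *cavity field* $\Lambda_v$ does not depend on $h_v$.

**Low-Degree Nodes:** Consider an Ising model on a node set $U$. Let $P\subseteq U$ consist of nodes of degree at most $d$, where $d\ge1$. For a constant $A_0$, put

$$\sigma_0=1+\theta\sqrt d,\qquad\rho=\min\Big(\frac12,\frac{\sigma_0}{\theta d}\Big),\qquad\sigma=A_0\sigma_0.$$

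In a *dithered experiment*, each node of $P$ is free with probability $\rho$, and then receives an input uniform on $[-\sigma,\sigma]$. Every other node is clamped to a uniform sign. All choices are independent.

For $v\in P$ and $u\ne v$, let $\hat\theta_{vu}$ be the average of $\sigma x_vx_u$ over the experiments in which $v$ is free and $u$ is clamped. Declare an edge if $|\hat\theta_{vu}|>\theta/2$.

**Lemma IV.3.** *Suppose $|b_v|\le L\sigma_0$ for all $v\in P$, and $A_0=A_0(M,L)$ is large enough. Then $O_{M,L}(N(d,\theta)\log p)$ dithered experiments identify all edges meeting $P$, with probability at least $1-p^{-2}$.*

*Proof.* Fix $u$. An *environment* fixes the nodes of a set $W\subseteq U\setminus\{u\}$ at deterministic values in $[-1,1]$, while the other nodes follow the random design.

For $v\in P\setminus(W\cup\{u\})$, let $\Lambda_v^\pm$ be its cavity field when $v$ is made free and $u$ is clamped to $\pm1$, with the same design elsewhere. These fields are independent of the design choices at $v$. Let $\Gamma$ be the supremum of $\mathbb E|\Lambda_v^+-\Lambda_v^-|$ over all environments and all such $v$. It is finite by (11).

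Again by (11), $\Lambda_v^+-\Lambda_v^-=2\theta_{vu}+\eta_v$, where

$$\eta_v=\frac12\sum_w\theta_{vw}\mathbf 1\{w\text{ free}\}\int_{-1}^1\big[\tanh(h_w+\Lambda_{w,t}^+)-\tanh(h_w+\Lambda_{w,t}^-)\big]\,dt.$$

The fields $\Lambda_{w,t}^\pm$ belong to the environment that also fixes $v$ at $t$. They are independent of $h_w$ and of whether $w$ is free. For all real $a,a'$,

$$\frac1{2\sigma}\int_{-\sigma}^\sigma|\tanh(h+a)-\tanh(h+a')|\,dh\le\frac{|a-a'|}\sigma,$$

because the integral over $\mathbb R$ equals $2|a-a'|$. Hence

$$\mathbb E|\eta_v|\le\frac{\rho dM\theta}\sigma\,\Gamma\le\frac M{A_0}\,\Gamma.$$

Thus $\Gamma\le2M\theta+(M/A_0)\Gamma$. For $A_0\ge2M$, we conclude that $\Gamma\le4M\theta$ and $\mathbb E|\eta_v|\le4M^2\theta/A_0$.

Now take $W=\emptyset$, and let $\chi(a)=\frac12\int_{-\sigma}^\sigma\tanh(h+a)\,dh$. Then

$$\mathbb E[\sigma x_vx_u\mid v\text{ free},\,u\text{ clamped}]=\tfrac12\,\mathbb E[\chi(\Lambda_v^+)-\chi(\Lambda_v^-)].\tag{12}$$

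The derivative $\chi'$ lies in $[0,1]$, and it is at least $\tanh(A_0/2)$ on $[-\sigma/2,\sigma/2]$. By (11),

$$\mathbb E|\Lambda_v^\pm|\le L\sigma_0+M\theta+M\theta\sqrt d+\rho dM\theta\le(L+3M)\sigma_0.$$

So both fields lie in $[-\sigma/2,\sigma/2]$ except with probability at most $4(L+3M)/A_0$. By the mean value theorem, (12) differs from $\theta_{vu}$ by at most

$$M\theta\Big(1-\tanh\frac{A_0}2+\frac{4(L+3M)}{A_0}\Big)+\frac{2M^2\theta}{A_0}.$$

This is at most $\theta/4$ for large $A_0$.

Each experiment is used for $(v,u)$ with probability at least $\rho/2$. By the Chernoff and Hoeffding bounds, $C\rho^{-1}(\sigma/\theta)^2\log p$ experiments put every $\hat\theta_{vu}$ within $\theta/5$ of (12), with probability at least $1-p^{-2}$. All decisions are then correct. Finally,

$$\rho^{-1}\sigma_0^2/\theta^2\le2\sigma_0^2/\theta^2+\sigma_0d/\theta\le CN(d,\theta).\qquad∎$$

Taking $P=U=V$ gives the following result.

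**Theorem IV.4.** *If the maximum degree is at most a known $d$, and all $|b_v|\le M$, then $O(N(d,\theta)\log p)$ samples without feedback recover $G$ with probability at least $1-p^{-2}$.*

**High-Degree Nodes:** Now suppose only that $G$ has degeneracy at most a known $\kappa$, and that $|b_v|\le\theta p^2$. We keep a set $U$ of unfinished nodes and clamp all others to $+1$. This gives an Ising model on $G[U]$. We again call its node potentials $b_v$. They are bounded by $B=\theta p^2+M\theta p$.

To use Lemma IV.3, we must find nodes of low degree in $G[U]$ and nearly cancel their node potentials. Put

$$\lambda=40M\theta\sqrt\kappa,\qquad D=A_1\kappa,$$

where $A_1\ge8$ is a large constant. Call a node *light* if its degree in $G[U]$ is at most $4\kappa$, and *heavy* if that degree exceeds $D$.

A *probe* of $P\subseteq U$ with thresholds $(\tau_v)$ makes each $v\in P$ free independently with probability $1/(100D)$, with input $-\tau_v$. The other nodes of $U$ are clamped to independent uniform signs. We draw $q$ samples with this same input, and each free node *answers* with its majority spin. By (11) and Hoeffding's inequality, an odd $q=O(1+\lambda^{-2})$ ensures that

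$$|\Lambda_v-\tau_v|\ge\lambda\ \Longrightarrow\ v\text{ answers }\operatorname{sign}(\Lambda_v-\tau_v)\text{ with probability at least }0.99.\tag{13}$$

A *batch* consists of $C\kappa\log p$ independent probes. Frequencies for a node are computed over the probes in which it is free.

---

**Algorithm 1** Learning with feedback

Start with $U=V$. While $U\ne\emptyset$, for at most $\lceil\log_2p\rceil+1$ stages:

1. *Calibrate.* Give each $v\in U$ the interval $[-B,B]$. Run a batch on $U$ with the midpoints as thresholds. Keep the upper half of the interval of $v$ if most of its answers are $+1$, and the lower half otherwise. Repeat until the lengths are at most $\lambda$. Let $c_v$ be the left endpoint.
2. *Select.* Set $P=U$, and repeat the following $\lceil\log_2p\rceil+2$ times. Run a batch on $P$ with $\tau_v=c_v+5\lambda\xi_v$, where the $\xi_v$ are fresh independent uniform signs in each probe. Keep $v$ in $P$ if it answers $-\xi_v$ with frequency at least $0.9$.
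3. *Estimate.* Run the procedure of Lemma IV.3 with $d=D$, subtracting $c_v$ from the input of each free node. Record the edges found, and replace $U$ by $U\setminus P$.

---

Step 2 is repeated because free neighbors may mask the fluctuations of a hub's cavity field. We show that each repetition exposes at least half of the remaining hubs.

**Theorem IV.5.** *If $G$ has degeneracy at most $\kappa$ and all $|b_v|\le\theta p^2$, then Algorithm 1 recovers $G$ with probability at least $1-1/p$. It uses*

$$n=O\big(N(\kappa,\theta)\log^2p+(\kappa+\theta^{-2})\log^3p\big)$$

*samples and $O(np^2)$ arithmetic operations.*

*Proof.* Given the past, all frequencies in a batch are within $0.01$ of their probabilities, except with probability $p^{-3}$. There are $O(\log^2p)$ batches, so we may assume this holds for all of them. Probabilities about a node $v$ below are conditional on $v$ being free.

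*Light nodes are retained.* A light node has no free neighbor with probability at least $0.99$. In that case, (11) and Chebyshev's inequality give $|\Lambda_v-b_v|\le\lambda$ with probability at least $0.99$. By (13), if $|b_v-\tau_v|\ge2\lambda$, the answer is $\operatorname{sign}(b_v-\tau_v)$ with probability at least $0.97$.

Throughout Step 1, $b_v$ therefore stays within $2\lambda$ of its interval, and at the end $|b_v-c_v|\le3\lambda$. In Step 2 the node answers $-\xi_v$ with probability at least $0.97$, so it is retained.

*A criterion for removal.* In Step 2, $\Lambda_v$ is independent of $\xi_v$. If $|\Lambda_v-c_v|\ge6\lambda$, then (13) predicts the same answer for both values of $\xi_v$. The answer is then $-\xi_v$ with probability at most $0.505$. Consequently,

$$\mathbb P(|\Lambda_v-c_v|<6\lambda)\le0.03\ \Longrightarrow\ v\text{ is removed}.\tag{14}$$

*Heavy nodes are removed.* Let $\mathcal B$ be the set of heavy nodes currently in $P$. At least half of them have at most $4\kappa$ neighbors in $\mathcal B$. Fix such a node $v$.

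Call a clamped neighbor $u$ of $v$ *clean* if $v$ is its only free neighbor, or if $v$ has no free neighbor. The sign $s_u$ of a clean neighbor enters (11) only through the term $\theta_{vu}s_u$. We claim that $v$ has at least $D/4$ clean neighbors with probability at least $0.98$.

- Suppose $v$ has at least $D/2$ neighbors that are not heavy. Each fails to be clean only if it, or one of its at most $D-1$ other neighbors, is free. This has probability at most $0.01$, and Markov's inequality gives the claim.
- Otherwise, $v$ has at most $D/2+4\kappa\le D$ neighbors in $P$. With probability at least $0.99$ none is free, and then all of its more than $D$ neighbors in $U$ are clean.

Cleanness depends only on the free set. Condition on this set and on the rest of the design, except the signs of the clean neighbors. When there are at least $D/4$ of them, (F2) bounds the probability of $|\Lambda_v-c_v|<6\lambda$ by $C\lambda/(\theta\sqrt D)$. This is at most $0.01$ for large $A_1$. By (14), $v$ is removed.

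Each repetition therefore halves $\mathcal B$, and no heavy node remains when the last repetition begins.

*The survivors are calibrated.* In the last repetition, every $v\in P$ has degree at most $D$. With probability at least $0.98$, it has no free neighbor and $|\Lambda_v-b_v|\le10M\theta\sqrt D$. By (14), each survivor satisfies

$$|b_v-c_v|\le6\lambda+10M\theta\sqrt D\le250M\theta\sqrt D.$$

*Completion.* Lemma IV.3 now applies with $L=250M$, and Step 3 finds all edges of $G[U]$ that meet $P$. Since $P$ contains every light node, $U$ at least halves in each stage. Every edge is found at the first stage that removes one of its endpoints. The total failure probability is at most $1/p$.

A stage uses $O(N(\kappa,\theta)\log p)$ samples in Step 3 and $O(\kappa q\log^2p)$ samples in Steps 1 and 2. Since $\kappa q=O(\kappa+\theta^{-2})$, the sample bound follows. Each sample is processed in $O(p^2)$ operations. ∎

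**Need for Feedback:** The maximum degree cannot be removed from the bound if the inputs are chosen in advance.

**Proposition IV.6.** *Fix $\theta$. An algorithm without feedback that succeeds with probability at least $2/3$ on every forest with $|\theta_{ij}|=\theta$ and $|b_i|\le1$ needs $n\ge c_\theta\sqrt p$ samples.*

*Proof.* Take two hubs $u,v$, each with $s=\lfloor p/2\rfloor-1$ leaves and zero intrinsic node potential. Give each leaf $w$ the edge potential $\varepsilon_w\theta$ and node potential $b_w$, where all $\varepsilon_w,b_w$ are independent uniform signs. Include the edge $uv$, with potential $\theta$, with probability $1/2$.

Fix an input $h$. Summing out the leaves gives $u$ the field

$$\Phi_u=h_u+\sum_w\varepsilon_w\operatorname{artanh}\big(\tanh\theta\,\tanh(b_w+h_w)\big),$$

and likewise for $v$. Each leaf has $|b_w+h_w|\ge1$ with probability at least $1/2$. By a Chernoff bound and (F2), $\Phi_u$ lies in any unit interval with probability $O_\theta(s^{-1/2})$. Hence $\mathbb Ee^{-2|\Phi_u|}=O_\theta(s^{-1/2})$.

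With or without the edge $uv$, the spin $x_u$ differs from $\operatorname{sign}\Phi_u$ with probability at most $e^{2\theta-2|\Phi_u|}$. The same holds for $v$. The law of the leaves given the hubs does not depend on this edge.

The expected total variation distance between the two laws of $n$ samples is thus $O_\theta(n/\sqrt s)$. The success probability is at most $1/2+O_\theta(n/\sqrt s)$, even if the leaf parameters are revealed after sampling. ∎

**Consequences of Theorems IV.1 and IV.5:** Let $n^*$ be the least number of samples with which an algorithm using feedback recovers a uniform $G\in\mathcal G(\mathbf d)$ with probability at least $2/3$. We require this for every assignment of potentials with $\theta\le|\theta_{ij}|\le M\theta$ and $|b_i|\le\theta p^2$.

**Corollary IV.7.** *For every degree sequence satisfying (A) and every $\theta>0$,*

$$\frac{c\,N(\tilde d,\theta)}{\log^{5/2}p}\le n^*\le C\,N(\tilde d,\theta)\log^4p.$$

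*Proof.* The lower bound is Theorem IV.1. For the upper bound, use Lemma III.1 and apply Theorem IV.5 with $\kappa=C(\tilde d+\log p)$. ∎

For fixed $\theta$ and power-law sequences satisfying (A), equation (2) gives the following table. All entries are up to factors polylogarithmic in $p$.

| Exponent | Counting bound of [1] | $n^*$ |
|---|---|---|
| $1<\alpha\le2$ | $\Delta^{2-\alpha}$ | $\Delta^{3/2}$ |
| $2<\alpha<3$ | $1$ | $\Delta^{3(3-\alpha)/2}$ |
| $\alpha\ge3$ | $1$ | $1$ |

When $\Delta$ is a power of $p$, the change from polynomial to polylogarithmic sample complexity occurs at $\alpha=3$. At $\alpha=2$ the power of $\Delta$ reaches its maximum, and it stays there as $\alpha$ decreases further.

**Comparison with Previous Results:** The counting converse of [1] remains valid with feedback, since a sample contains $p$ bits. The table shows that, when $\Delta$ is a power of $p$, it is polynomially far from achievable for every $\alpha<3$. Theorem IV.1 also applies to passive samples, which correspond to constant inputs.

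Our upper bounds use stronger access to the model than those of [1], [4]–[6], [8]. In return they need no ferromagnetism, high temperature or local tree structure. At fixed $\theta$, the passive cost $e^{\Theta(d)}\log p$ for degree $d$ becomes $O(d^{3/2}\log p)$, and the exponent $3/2$ is optimal.

## V. Conclusion

We determined, up to logarithmic factors, how many samples are needed to learn an Ising model with comparable edge strengths on a random graph with prescribed degrees satisfying (A), when the learner can choose node potentials. The answer is $\theta^{-2}+\tilde d/\theta+\tilde d^{3/2}$. Feedback removes the cost of individual hubs, and the remaining cost comes from the dense core that the hubs form among themselves.

The logarithmic gaps remain open. Our algorithm also perturbs all nodes at once, and it would be useful to know how the answer changes when only a few can be perturbed in each experiment.
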